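# A Transfer Theorem for Weakly Non-Negative Supermartingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supermartingale proof rules need their side conditions, above all non-negativity, on every outcome of a transition, including outcomes that end the run. Takisaka et al. showed that linear and polynomial templates allow this requirement to be relaxed for ranking and Streett supermartingales. Their proofs are specific to these rules and to almost-sure properties. We prove one theorem for all rules that constrain the values and pre-expectations of finitely many functions and remain valid under stopping.

Consider polynomial certificates of degree $d$ and a program that samples from finitely many distributions with finite moments of order $2d$. Then an almost-sure, prefix-independent conclusion holds on almost every run along which the premises eventually hold. A failure bound $\beta$ becomes $\beta^\theta$, for any prescribed $\theta<1$, if each step violates the premises with sufficiently small probability. A one-step inequality determines exactly which exponents are available for all rules.

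We use the theorem to classify the finite rules built from sign, drift and monotonicity conditions on individual functions, with no conditions at terminal states. Their soundness is decidable in time polynomial in the graph of the rule, and every unsound one has an affine counterexample.

## 1 Introduction

**Background: side conditions of supermartingale rules.** A supermartingale certificate is a function of the program state whose expected change is controlled at each transition. Such certificates prove almost-sure termination [4, 7], almost-sure $\omega$-regular properties [2, 20], runtime tail bounds [8] and bounds on satisfaction probabilities [3, 10, 17].

Each rule pairs its condition on expectations with side conditions, such as non-negativity or bounded differences. These must hold even for outcomes that leave the loop, so they can exclude the simplest candidates. Consider the following program.

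```
while 0 ≤ x < 1 do
    u ~ Normal(0,1);
    x ← x·(1 + u/4)
od
```

The variable $x$ is a martingale. If it were non-negative, Ville's inequality would bound the probability of exiting with $x\ge1$ by the initial value $x_0$. But $x$ turns negative with probability about $3\cdot10^{-5}$ per iteration, and this breaks the conclusion: the probability is not even $O(x_0)$. We will see that it is at most $x_0^{0.999}$ (Example 6.3).

**Challenge: one soundness proof per rule.** Ignoring the values at exit is harmless for deterministic programs [5] and unsound for probabilistic ones [9, 15]. Rare exits with very negative values can pay for an expected decrease that the surviving runs never experience.

Takisaka, Zhang, Wang and Liu [26] discovered that, under suitable sampling distributions, linear templates prevent this for their *lazy* lexicographic ranking supermartingales. Takisaka, Qing and Zhang [25] extended the result to polynomial lazy Streett supermartingales (lazy SSMs). Both proofs make the certificate bounded below by a transformation designed for the rule at hand. Three questions remain.

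- Which other rules tolerate the relaxation?
- What can a weakly non-negative certificate prove quantitatively? This is raised in [25, Section 9].
- How far can the sign conditions be weakened?

**Contributions.** We define a general notion of proof rule. Its premise is any measurable condition on the current values, the pre-expectations and the next values of finitely many functions. Its conclusion is a bound $\beta$ on the probability of any measurable set of bad behaviours. We require the bound to survive stopping the process. Our results are as follows.

1. **Transfer, with an exact condition** (Theorem 5.1). Suppose the premise is known only along the run under consideration. If the steps satisfy a one-step inequality, which we call $\theta$-regularity, the rule still gives the bound $\beta^\theta$. If the inequality fails for some step, then repeating that step refutes every bound $C\beta^\theta$ for Ville's rule (Proposition 4.6).

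2. **Polynomial templates** (Theorem 5.2). Take certificates of degree $d$ over a program MDP whose sampling distributions have finite moments of order $2d$. Almost-sure rules with prefix-independent conclusions transfer with no further assumption. For each $\theta<1$ there is $q>0$ such that every rule gives the bound $1-q+q\beta^\theta$. The bound improves to $\beta^\theta$ if each step violates the premise with probability at most $q$.

3. **Quantitative verification** (Section 6). In the same setting we obtain weakly non-negative certificates for $\omega$-regular probabilities and runtime tails. We also show that lazy SSMs with constant decrease do not witness positive recurrence, which answers the question in [25, Remark 5.10].

4. **Classification** (Theorem 7.3). Again in this setting, we determine all sound rules given by a finite graph of sign, drift and monotonicity claims on individual functions, with terminal states unconstrained. Three deletion steps form a complete calculus. Any such rule that is sound for affine certificates over affine programs is sound for polynomial certificates too.

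Table 1 compares the scopes. The almost-sure soundness of lazy SSMs under moment assumptions is a special case, but we do not count it as a contribution, since it also follows from classical results (Section 8).

*Table 1. Soundness results for weak non-negativity.*

| | [26] | [25] | This paper |
|---|---|---|---|
| Rules | Lexicographic ranking | Lexicographic Streett | All valid rules (Definition 4.2) |
| Conclusions | Almost sure | Almost sure | Almost sure and quantitative |
| Templates | Linear | Polynomial | Polynomial of degree $d$ |
| Sampling | Well-behaved | Relatively well-behaved | Moments of order $2d$ |
| The proof modifies | The certificate | The certificate | The transition probabilities |

Section 2 explains the ideas and Section 3 fixes notation. Section 4 introduces rules and regular steps, and Section 5 proves the transfer theorem. Sections 6 and 7 contain the quantitative results and the classification. Section 8 discusses related work and Section 9 concludes.

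## 2 Summary of Technical Key Points

### 2.1 From Repairing Certificates to Repairing Programs

**Why not transform the certificate?** The proof in [25] replaces $\eta$ by $(\eta^+)^\theta$. This preserves the supermartingale property at suitable steps, but it already loses the constant decrease. No such transformation can be expected to respect an arbitrary premise.

**Our approach.** We leave the certificate alone. Let $\mu$ be the law of one transition, and let $G$ be the set of outcomes that satisfy the premise. Conditioning on $G$ would remove the violations, but it would also shift the pre-expectations. A rule mentions only finitely many of these, so we look for a density $w$ on $G$ that restores them all. The repaired process satisfies the premise on almost every outcome, and the original rule applies to it as a black box.

**Why do the changes not accumulate?** Small changes at infinitely many steps can make two processes mutually singular. By Hölder's inequality, the loss per step is governed by
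$$\int_G w^{-\theta/(1-\theta)}\,d\mu .$$
Reweighting tends to raise this integral, while discarding the outcomes outside $G$ lowers it. Convex duality shows that it can be kept below $1+\varepsilon$, for every $\varepsilon>0$, if the step is $\theta$-regular. Choosing summable values of $\varepsilon$ gives a comparison that does not depend on the length of the run.

### 2.2 From Individual Rules to a Classification

A rule about signs and drifts can be drawn as a finite graph whose vertices record which conditions hold. An infinite run eventually uses only a strongly connected set $H$ of edges. By the transfer theorem, we may reason as if every outcome stayed in $H$.

Three obstructions are then visible. A non-increasing step cannot lead from a negative value to a non-negative one. A negative supermartingale must have a negative successor. A non-negative supermartingale cannot decrease by a fixed amount infinitely often.

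We show that there are no others. If all three are absent, a random walk on $H$ can use large negative values to finance large positive ones, and it survives with positive probability.

## 3 Preliminaries

**Notations.** We write $f^+=\max\{f,0\}$ and $f^-=\max\{-f,0\}$. State spaces are standard Borel, and all sets, maps and random times are measurable. We use $\mathbb E[X\mid\mathcal F]$ whenever $\mathbb E[|X|\mid\mathcal F]$ is finite almost surely (a.s.).

### 3.1 Program MDPs and Lazy Streett Supermartingales

A Markov decision process (MDP) $\mathcal M$ has states $S$, actions $A$ and a kernel $P(s,a)$. A scheduler $\sigma$ maps finite paths to actions. An initial state $s_I$ and a scheduler determine a law $\mathbb P$ on runs $s_0s_1\ldots$, with natural filtration $(\mathcal F_t)$. Randomized schedulers are mixtures of these [14] and need no separate treatment.

The pre-expectation of $\eta$ is $\mathbb X_a\eta(s)=\int\eta\,dP(s,a)$. An invariant is a set that contains the initial state and is a.s. closed under transitions.

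**Definition 3.1 (program MDP [25]).** A *program MDP* has $S=L\times\mathbb R^{\mathrm{Var}}$, for finite sets $L$ of locations and $\mathrm{Var}$ of variables. It comes with finitely many distributions on $L$ and on $\mathbb R$, its *constructs*. Each $P(s,a)$ draws at most one coordinate from a construct and sets the other coordinates deterministically.

We say that $\mathcal M$ *has $2d$ moments* if every construct on $\mathbb R$ has a finite moment of order $2d$. Bounded-support, normal, exponential and Poisson distributions qualify for every $d$. A function $\eta:S\to\mathbb R$ *has degree $d$* if each $\eta(\ell,\cdot)$ is a polynomial of degree at most $d$.

A *Streett pair* consists of disjoint sets $S_{\mathsf{Fin}},S_{\mathsf{Inf}}\subseteq S$. A run satisfies it if it visits $S_{\mathsf{Fin}}$ finitely often or $S_{\mathsf{Inf}}$ infinitely often. Let $S_{\mathsf{Any}}$ be the set of remaining states.

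**Definition 3.2 (lazy SSM [25]).** A function $\eta$ is a *lazy SSM on* $I\subseteq S$ if there is a non-increasing $c:[0,\infty)\to(0,\infty)$ such that, for every action $a$:

- for $s\in I\cap S_{\mathsf{Fin}}$, we have $\eta(s)\ge0$ and $\mathbb X_a\eta(s)\le\eta(s)-c(\eta(s))$;
- for $s\in I\cap S_{\mathsf{Any}}$, we have $\mathbb X_a\eta(s)\le\eta(s)$, and $\eta(s)<0$ implies $P(s,a)(\eta<0)=1$.

The last implication is called *stability at negativity*. In [25] the set $I$ is an invariant, whereas here it is arbitrary.

### 3.2 Two Martingale Facts

*Convergence* [23]. Let $Y_t,c_t\ge0$ be adapted, with $\mathbb E[Y_{t+1}\mid\mathcal F_t]\le Y_t-c_t$. Then a.s. $Y_t$ has a finite limit and $\sum_t c_t<\infty$.

*Lévy's Borel–Cantelli lemma* [27, Section 12.15]. Let $B_t\in\mathcal F_{t+1}$. Then a.s. only finitely many $B_t$ occur if and only if $\sum_t\mathbb P(B_t\mid\mathcal F_t)<\infty$.

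## 4 Proof Rules and Regular Steps

This section has three parts.

- We define rules and their validity (Definitions 4.1 and 4.2).
- We define regular steps and show that rare violations are regular (Proposition 4.5).
- We show that regularity is necessary for transfer (Proposition 4.6).

### 4.1 Proof Rules

An *observation* is an element of $Z=\Lambda\times\mathbb R^k$, where $\Lambda$ is a measurable space of labels. An *observed process* is an adapted sequence $z_t=(\lambda_t,X_t)$ in $Z$, on any filtered probability space, such that $\mathbb E[|X_{t+1}|\mid\mathcal F_t]<\infty$ a.s.

**Definition 4.1 (rule).** A *rule* consists of a *premise* $\Pi\subseteq Z\times\mathbb R^k\times Z$ and a set of finite or infinite sequences over $Z$, called *bad*. Step $t$ of an observed process *obeys* the rule if
$$\bigl(z_t,\ \mathbb E[X_{t+1}\mid\mathcal F_t],\ z_{t+1}\bigr)\in\Pi .$$
Let $\zeta\in\mathbb N\cup\{\infty\}$ be the first step that does not obey it. For a random time $\kappa$, let $\mathsf{Fail}(\kappa)$ be the event that $z_0\ldots z_n$ is bad for some $n\le\kappa$. Here $n=\infty$ stands for the whole sequence.

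**Definition 4.2 (validity).** A rule is *valid with bound $\beta$* if
$$\mathbb P(\mathsf{Fail}(\tau))\le\beta$$
for every observed process and every stopping time $\tau$ with $\tau\le\zeta$ a.s. It is a *tail rule* if its bad sequences are infinite and stay bad when a finite prefix is removed.

Validity is the usual, strong reading of a rule. The event $\{t<\tau\}$ is known at time $t$. So $\tau\le\zeta$ forces almost every outcome of each step before $\tau$ to satisfy the premise, including the outcomes that end the run.

The weak reading asks for a bound on $\mathsf{Fail}(\zeta)$. The time $\zeta$ need not be a stopping time, because $\{\zeta=t\}$ depends on $z_{t+1}$.

**Example 4.3.** The following rules have $k=1$. We write $x$, $m$ and $x'$ for the current value, the conditional mean and the next value, and we fix $r\ge0$.

| Rule | Premise | Bad sequences | Bound |
|---|---|---|---|
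| Ville | $0\le x<1$, $m\le x$, $x'\ge0$ | $x_0\le r$, last value at least $1$ | $r$ |
| Runtime | $m\le x-1$, $x'\ge0$ | $x_0\le r$, exactly $N$ steps | $r/N$ |
| Azuma | $m\le x-1$, $x'\ge0$, $\lvert x'-x\rvert\le K$ | $x_0\le r$, exactly $N>r$ steps | $e^{-(N-r)^2/(2NK^2)}$ |
| Streett | $x,x'\ge0$, $m\le x-c(x)\mathbf 1_{\lambda=\mathsf{Fin}}$ | $\lambda_t=\mathsf{Fin}$ infinitely often | $0$ |

Their validity follows by applying to $X_{t\wedge\tau}$, respectively, Ville's inequality, optional stopping with Markov's inequality, the Azuma–Hoeffding inequality, and the convergence theorem. The last rule is a tail rule. Premises on variances or higher moments fit the definition once powers of the certificate are added as components. △

### 4.2 Regular Steps and Their Coverage

From now on $\theta\in(0,1)$. We describe a step by a triple $(\mu,V,G)$. Here $\mu$ is a probability measure, $V$ is a finite-dimensional space of $\mu$-integrable functions containing the constants, and $G$ is the set of permitted outcomes.

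**Definition 4.4 (regular step).** The triple $(\mu,V,G)$ is *$\theta$-regular* if either $\mu(G)=0$, or every $f\in V$ that is non-negative almost everywhere on $G$ satisfies
$$\int f\,d\mu\ge0\qquad\text{and}\qquad\int_G f^\theta\,d\mu\le\Bigl(\int f\,d\mu\Bigr)^{\theta}.\tag{1}$$

For $\mu(G)=1$, this is Jensen's inequality. For $G=\{f\ge0\}$, it is the inequality that [25, Lemma 5.9] establishes for sufficiently small $\theta$. The next result reaches every $\theta<1$, because it also uses the gap in Jensen's inequality.

**Proposition 4.5.** *Suppose $V\subseteq L^2(\mu)$. For every $\theta\in(0,1)$ there is $q\in(0,1)$ such that $(\mu,V,G)$ is $\theta$-regular whenever $\mu(G)\ge1-q$.*

*Proof.* All integrals are with respect to $\mu$, and $\|\cdot\|$ is the $L^2$ norm. Take an orthonormal basis $(e_j)$ of $V$ and put $K=(\sum_je_j^2)^{1/2}$. Then $K\in L^2$, and $|g|\le K\|g\|$ a.e. for $g\in V$. Choose $R\ge1$ with $\int_{K>R}K^2\le1/4$, and set
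$$c=\frac{\theta(1-\theta)}{2(1+8R^2)^2},\qquad\delta=\min\Bigl\{\frac1{8R},\sqrt{2c}\Bigr\}.$$
Choose $q\in(0,1)$ so that $\mu(B)\le q$ implies $\int_BK^2\le\delta^2$.

Let $B$ be the complement of $G$, with $b=\mu(B)\le q$. Let $f\in V$ be non-negative a.e. on $G$. Put $m=\int f$, $g=f-m$ and $G_0=G\cap\{K\le R\}$. Then
$$\int_B|g|\le\delta\sqrt b\,\|g\|,\qquad\int_{G_0}g^2\ge\tfrac12\|g\|^2,\qquad|g|\le R\|g\|\ \text{ on }G_0.\tag{2}$$
Since $\int g=0$ and $g^-\le m^+$ on $G$, these estimates give
$$\frac{\|g\|}{2R}\le\int|g|=2\int g^-\le2m^++2\delta\|g\|.$$
Hence $\|g\|\le8Rm^+$. If $m\le0$, then $f$ is a.e. constant. This constant is $0$ because $\mu(G)>0$, so (1) holds.

Otherwise, scale so that $m=1$. Then $g\ge-1$ on $G$ and $|g|\le8R^2$ on $G_0$. Concavity and Taylor's formula give
$$(1+g)^\theta\le1+\theta g-c\,g^2\mathbf 1_{G_0}\quad\text{on }G.$$
Integrating, and using $\int_Gg=-\int_Bg$ together with (2), we obtain
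$$\int_Gf^\theta\le1-b+\delta\sqrt b\,\|g\|-\tfrac c2\|g\|^2\le1+\Bigl(\frac{\delta^2}4-\frac c2\Bigr)\|g\|^2\le1.\qquad\square$$

### 4.3 Necessity of Regularity

**Proposition 4.6.** *Suppose $(\mu,V,G)$ is not $\theta$-regular. Then some $f\in V$ satisfies*
$$f\ge0\text{ a.e. on }G,\qquad\int f\,d\mu=1,\qquad\int_Gf^\theta\,d\mu>1.$$
*For any such $f$, let $\xi_1,\xi_2,\ldots$ be independent with law $\mu$, and consider the martingale $X_t=r\prod_{j\le t}f(\xi_j)$. There are $\theta'\in(0,\theta)$ and $K\ge1$ such that, for all $r\in(0,1)$,*
$$\mathbb P\bigl(\exists t.\ X_t\ge1\text{ and }\xi_1,\ldots,\xi_t\in G\bigr)\ge r^{\theta'}/K.$$

Thus Ville's rule, with the additional premise that each outcome lies in $G$, admits no bound $Cr^\theta$ on $\mathsf{Fail}(\zeta)$.

*Proof.* We have $\mu(G)>0$. Take $f_0$ violating (1), with mean $m$. If $m>0$, put $f=f_0/m$. Otherwise $f_0-m$ has mean zero, is non-negative on $G$, and is not a.e. zero there. Then $f=1+M(f_0-m)$ works for large $M$.

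By monotone and dominated convergence, there are $K\ge1$ and $\theta'\in(0,\theta)$ with
$$\Gamma:=\int_G\min\{f,K\}^{\theta'}d\mu>1.$$
Put $Y_t=r^{\theta'}\prod_{j\le t}\mathbf 1_G(\xi_j)\min\{f^+(\xi_j),K\}^{\theta'}$, and let $\tau$ be the first time with $Y_t\ge1$. Then $Y_{t\wedge\tau}\le K$ and
$$\mathbb E[Y_{t\wedge\tau}]=r^{\theta'}+(\Gamma-1)\sum_{j<t}\mathbb E[Y_j\mathbf 1_{j<\tau}].$$
The series therefore converges, so $\mathbb E[Y_t\mathbf 1_{t<\tau}]\to0$. It follows that $r^{\theta'}\le K\,\mathbb P(\tau<\infty)$. Finally, $\tau<\infty$ a.s. implies the event in the statement. $\square$

## 5 The Transfer Theorem

We first state the theorem for general MDPs and for polynomial templates. We then repair a single step (Lemma 5.3) and combine the repairs along a run.

### 5.1 Formal Statements

Fix a rule, an MDP, an initial state and a scheduler $\sigma$. Fix also a labelling $\lambda:S\to\Lambda$ and a certificate $\boldsymbol\eta=(\eta_1,\ldots,\eta_k)$ that is integrable under every $P(s,a)$. We observe $z_t=z(s_t)$, where $z(s)=(\lambda(s),\boldsymbol\eta(s))$. The certificate is not assumed to satisfy the premise anywhere.

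Let $V$ be the span of $1,\eta_1,\ldots,\eta_k$. For a finite path $\rho$ ending in $s$, put
$$\mu_\rho=P(s,\sigma(\rho)),\qquad m_\rho=\int\boldsymbol\eta\,d\mu_\rho,\qquad G_\rho=\{s'\mid(z(s),m_\rho,z(s'))\in\Pi\}.$$
Step $t$ of a run is *$\theta$-regular* if $(\mu_\rho,V,G_\rho)$ is, for $\rho=s_0\ldots s_t$. Its *violation probability* is $b_t=1-\mu_\rho(G_\rho)$.

**Theorem 5.1 (transfer).** *Suppose the rule is valid with bound $\beta$. Let $\kappa\le\zeta$ be any random time such that a.s. every step $t<\kappa$ is $\theta$-regular. Then*
$$\mathbb P(\mathsf{Fail}(\kappa))\le\beta^\theta.$$

**Theorem 5.2 (polynomial templates).** *Let $\mathcal M$ be a program MDP with $2d$ moments, and let $\theta\in(0,1)$. There is $q\in(0,1)$, depending only on $\theta$, $d$ and the constructs, with the following property. For every rule valid with bound $\beta$, every certificate of degree $d$, and every labelling, initial state and scheduler:*

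*(a) If $\kappa\le\zeta$ is a random time and a.s. $b_t\le q$ for all $t<\kappa$, then $\mathbb P(\mathsf{Fail}(\kappa))\le\beta^\theta$.*

*(b) With no assumption on $b_t$, we have $\mathbb P(\mathsf{Fail}(\zeta))\le1-q+q\beta^\theta$.*

*(c) If the rule is a tail rule and $\beta=0$, then with no assumption on $b_t$,*
$$\mathbb P\bigl(\text{all but finitely many steps obey the rule, and }z_0z_1\ldots\text{ is bad}\bigr)=0.$$

### 5.2 Repairing One Step

Put $\alpha=\theta/(1-\theta)$ and $\boldsymbol e=(1,\eta_1,\ldots,\eta_k)$. Fix a countable algebra that generates the Borel sets of $S$. Let $w_1,w_2,\ldots$ enumerate the simple functions over this algebra with positive rational values. Working with this fixed list will make the repair measurable in the path.

**Lemma 5.3.** *Let $(\mu,V,G)$ be $\theta$-regular with $\mu(G)>0$, and let $\varepsilon>0$. Then there are $N$ and weights $\pi_1,\ldots,\pi_N\ge0$ with sum $1$ such that*
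$$\sum_j\pi_j\int_Gw_j\,\boldsymbol e\,d\mu=\int\boldsymbol e\,d\mu,\qquad\sum_j\pi_j\int_Gw_j^{-\alpha}\,d\mu\le1+\varepsilon.\tag{3}$$
*For any weights satisfying (3), the measure $d\nu=\mathbf 1_G\sum_j\pi_jw_j\,d\mu$ is a probability measure concentrated on $G$. It gives $\boldsymbol\eta$ the same mean as $\mu$ does, and*
$$\int_Gg^\theta\,d\mu\le(1+\varepsilon)\Bigl(\int g\,d\nu\Bigr)^\theta\quad\text{for all measurable }g\ge0.\tag{4}$$

*Proof.* Let $C\subseteq\mathbb R^{k+2}$ be the convex hull of the points $(\int_Gw_j\boldsymbol e\,d\mu,\ y)$ with $y\ge\int_Gw_j^{-\alpha}d\mu$. The first claim says that $p=(\int\boldsymbol e\,d\mu,\ 1+\varepsilon)$ lies in $C$.

Suppose it does not. By proper separation in finite dimensions [24, Theorem 11.3], some linear functional $\Phi$ satisfies $\Phi\ge\Phi(p)$ on $C$, with strict inequality at some point of $C$. Write $\Phi(\boldsymbol v,y)=\boldsymbol c\cdot\boldsymbol v+\gamma y$ and $f=\boldsymbol c\cdot\boldsymbol e\in V$. Since $y$ is unbounded above on $C$, we have $\gamma\ge0$. For every $w=w_j$,
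$$\int_G(wf+\gamma w^{-\alpha})\,d\mu\ge\int f\,d\mu+\gamma(1+\varepsilon).$$

Any measurable $w$ with values in $[1/n,n]$ is an a.e. limit of functions $w_j$ with values in the same interval. By dominated convergence, the inequality holds for such $w$ too. Choose $w$ to minimize the integrand pointwise over $[1/n,n]$, and let $n\to\infty$. The integrands decrease from the integrable function $f+\gamma$, so
$$\int_G\phi(f)\,d\mu\ge\int f\,d\mu+\gamma(1+\varepsilon),\qquad\text{where }\phi(y)=\inf_{v>0}(vy+\gamma v^{-\alpha}).\tag{5}$$
As $\phi(y)=-\infty$ for $y<0$, the function $f$ is non-negative a.e. on $G$. Thus (1) applies to it.

If $\gamma=0$, then (5) gives $\int f\,d\mu\le0$. By (1), the integral is zero and $f=0$ a.e. on $G$. Then $\Phi$ vanishes on $C$ and at $p$, contrary to its choice.

If $\gamma>0$, scale $\Phi$ so that $\gamma=1/\alpha$. Then $\phi(y)=y^\theta/\theta$ for $y\ge0$, and (5) gives
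$$\int_Gf^\theta d\mu\ge\theta\int f\,d\mu+(1-\theta)(1+\varepsilon)>\Bigl(\int f\,d\mu\Bigr)^\theta,$$
because $y^\theta\le\theta y+1-\theta$. This contradicts (1), and so (3) has a solution.

Now take any solution and put $w=\sum_j\pi_jw_j$. The equation in (3) gives the mass of $\nu$ and the mean of $\boldsymbol\eta$. By convexity, $\int_Gw^{-\alpha}d\mu\le1+\varepsilon$. Hölder's inequality yields
$$\int_G(gw)^\theta w^{-\theta}d\mu\le\Bigl(\int g\,d\nu\Bigr)^\theta\Bigl(\int_Gw^{-\alpha}d\mu\Bigr)^{1-\theta},$$
which proves (4). $\square$

### 5.3 Proof of Theorem 5.1

Fix $\varepsilon_t>0$ with $D=\prod_t(1+\varepsilon_t)<\infty$.

**The repaired process.** Call a path $\rho=s_0\ldots s_t$ *repairable* if (3) has a solution for $\mu_\rho$, $G_\rho$ and $\varepsilon_t$. In that case take the least possible $N$, and then the solution of least Euclidean norm.

These choices are measurable. Indeed, the coefficients of (3) are measurable in $\rho$. For fixed $N$, both solvability and the least-norm solution are semialgebraic in the coefficients, hence Borel.

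Define a set $G^*_\rho$ and a kernel $\nu_\rho$ by three cases.

1. If the observations along $\rho$ have a bad prefix, possibly the whole path, let $G^*_\rho=S$ and $\nu_\rho=\mu_\rho$.
2. Otherwise, if $\rho$ is repairable, let $G^*_\rho=G_\rho$ and let $\nu_\rho$ be the measure from Lemma 5.3.
3. Otherwise, let $G^*_\rho=\emptyset$ and $\nu_\rho=\mu_\rho$.

By Jensen's inequality in case 1 and by (4) in case 2, we have in all cases
$$\int_{G^*_\rho}g^\theta\,d\mu_\rho\le(1+\varepsilon_t)\Bigl(\int g\,d\nu_\rho\Bigr)^\theta\quad\text{for all }g\ge0.\tag{6}$$
Let $\mathbb Q$ be the law on runs from $s_I$ generated by the kernels $\nu_\rho$. Let $\tau$ be the first time at which the path is not in case 2. This is a stopping time.

**Applying the rule.** Each $\nu_\rho$ has a bounded density with respect to $\mu_\rho$, and it gives $\boldsymbol\eta$ the mean $m_\rho$. So $(z_t)$ is an observed process under $\mathbb Q$, and $\zeta$ is the same function of the run under both laws. In case 2 we have $\nu_\rho(G_\rho)=1$. Hence $\tau\le\zeta$ holds $\mathbb Q$-a.s., and validity gives
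$$\mathbb Q(\mathsf{Fail}(\tau))\le\beta.\tag{7}$$

**Comparing the two laws.** Let $\Omega^*$ be the event that $s_{t+1}\in G^*_{s_0\ldots s_t}$ for all $t$. We claim that every event $E$ satisfies
$$\mathbb P(E\cap\Omega^*)\le D\,\mathbb Q(E)^\theta.\tag{8}$$
First let $E\in\mathcal F_n$. For a path $\rho$ with $t\le n$ steps, let $\psi_t(\rho)$ be the probability of $E$ when $\rho$ is continued by the kernels $\nu$. Let $\chi_t(\rho)$ be the probability, when $\rho$ is continued by the kernels $\mu$, that $E$ occurs and steps $t,\ldots,n-1$ land in their sets $G^*$.

We have $\chi_n=\psi_n=\mathbf 1_E$. Backward induction with (6) gives
$$\chi_t\le\psi_t^\theta\prod_{j=t}^{n-1}(1+\varepsilon_j).$$
The case $t=0$ implies (8) for $E$. Both sides of (8) are continuous under monotone limits of events, so the monotone class theorem extends it to all $E$.

**Returning to the original process.** Consider a run in $\mathsf{Fail}(\kappa)$, and let $n\le\kappa$ be least such that $z_0\ldots z_n$ is bad. Each step $t<n$ obeys the rule, so it lands in its set $G_\rho$. Outside a $\mathbb P$-null set of runs, this implies $\mu_\rho(G_\rho)>0$, and the step is $\theta$-regular.

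By Lemma 5.3, the path is therefore in case 2 at every time $t<n$. If $n$ is finite, it is in case 1 from time $n$ on. Thus $\tau=n$, and the run lies in $\mathsf{Fail}(\tau)\cap\Omega^*$. By (7) and (8),
$$\mathbb P(\mathsf{Fail}(\kappa))\le D\beta^\theta.$$
The numbers $\varepsilon_t$ were arbitrary, so $D$ can be taken arbitrarily close to $1$. $\square$

### 5.4 Proof of Theorem 5.2

Apply Proposition 4.5 to each construct. For a construct on $\mathbb R$, use the space of polynomials of degree at most $d$. For a construct on $L$, use the space of all functions. Let $q$ be the least of the finitely many resulting numbers, or $1/2$ if there are no constructs.

Dirac steps are always regular. Any other $\mu_\rho$ is the image of a construct under a map that fills in the deterministic coordinates. This map pulls $V$ back into the space just chosen. Hence every step with $b_t\le q$ is $\theta$-regular, and (a) follows from Theorem 5.1.

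For (b), let $\kappa$ be the first time with $b_t>q$, which is a stopping time. Put $F=\mathsf{Fail}(\zeta\wedge\kappa)$. By (a), $\mathbb P(F)\le\beta^\theta$.

Let $E$ be the event that $\kappa<\infty$ and no prefix with at most $\kappa$ steps is bad. Then $E\in\mathcal F_\kappa$ and $E\cap F=\emptyset$. A run in $\mathsf{Fail}(\zeta)\setminus F$ lies in $E$, and its step $\kappa$ obeys the rule. Therefore
$$\mathbb P(\mathsf{Fail}(\zeta))\le\mathbb P(F)+(1-q)(1-\mathbb P(F))\le1-q+q\beta^\theta.$$

For (c), Lévy's lemma gives $\sum_tb_t<\infty$ a.s. on the event in question. So almost every run in that event has a time $t_0$ from which all steps obey the rule and satisfy $b_t\le q$. The suffix from $t_0$ is bad, since the rule is a tail rule.

Fix $t_0$ and condition on $s_0\ldots s_{t_0}$. The suffix is a run from $s_{t_0}$ under the residual scheduler. By (a), it has these properties with probability zero. A union over $t_0$ completes the proof. $\square$

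**Remark 5.4.** The term $1-q$ in (b) cannot be improved in general. Take a coin with probabilities $1-b$ and $b\le1/2$, for which every $q<b$ is permissible. One toss moves a martingale from $0$ to $1$ or to $-(1-b)/b$. Ville's bound is $0$, while the failure probability is $1-b$. △

**Remark 5.5.** Theorem 5.2 extends to steps that draw all variables jointly from a log-concave law depending arbitrarily on the state and action. Polynomials of degree $d$ satisfy $\|g\|_4\le C_d\|g\|_2$ under every such law [6]. In the proof of Proposition 4.5 one can then take $K=|g|/\|g\|$, and choose $R$ and $q$ from $d$ and $\theta$ alone. △

## 6 Quantitative Verification with Weak Non-Negativity

In this section $\mathcal M$ is a program MDP with $2d$ moments, certificates have degree $d$, and $\theta,q$ are as in Theorem 5.2. Conclusions hold under every scheduler. Conditions on states need only hold on an invariant.

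### 6.1 Omega-Regular Properties

We begin with a local form of [25, Theorem 5.2].

**Corollary 6.1.** *If $\eta$ is a lazy SSM on $I$, then almost every run that stays in $I$ satisfies the Streett pair.*

*Proof.* A violating run eventually avoids $S_{\mathsf{Inf}}$, and it has $\eta\ge0$ infinitely often. By stability at negativity, it a.s. has $\eta\ge0$ from some time on. It then eventually obeys the Streett rule of Example 4.3, and its observations are bad. Theorem 5.2(c) applies. $\square$

The quantitative rule of [3] adds a non-negative supermartingale $h$ that bounds the probability of leaving $I$. In the following version, both $\eta$ and $h$ may be unbounded below.

**Theorem 6.2.** *Let $\eta$ be a lazy SSM on $I$. Let $h$ satisfy $r=h(s_I)\in[0,1)$ and, for all $s$ and $a$:*

1. *$h(s)\ge1$ if $s\notin I$;*
2. *$\mathbb X_ah(s)\le h(s)$ if $0\le h(s)<1$;*
3. *$P(s,a)(h<0)=1$ if $h(s)<0$.*

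*Then the Streett pair holds with probability at least $q(1-r^\theta)$. If also $P(s,a)(h<0)\le q$ whenever $0\le h(s)<1$, it holds with probability at least $1-r^\theta$.*

*Proof.* By Corollary 6.1, it suffices to bound the probability of leaving $I$. A run that leaves $I$ reaches $\{h\ge1\}$, say first at time $n$. By condition 3, a.s. $h$ is not negative before time $n$. So the first $n$ steps obey Ville's rule for $h$, and the run lies in $\mathsf{Fail}(\zeta)$. Apply Theorem 5.2(b) for the first claim and Theorem 5.2(a) for the second. $\square$

Checking regularity directly can give a much better exponent than the constants in Proposition 4.5.

**Example 6.3.** Consider the program in Section 1, with $0<x_0<1$. Use Ville's rule with the certificate $x$ before sampling and $x(1+u/4)$ after sampling. Only the sampling step needs checking. There $G=\{u\ge-4\}$, and the functions to test are the non-negative multiples of $1+su$ with $0\le s\le1/4$.

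For the standard normal law $\mu$, we have
$$b=\mu(u<-4)>3.1\cdot10^{-5},\qquad\varphi=\int_Gu\,d\mu<1.34\cdot10^{-4},\qquad v=\int_{-4}^0u^2d\mu>0.49.$$
Taylor's formula for $u\le0$ and concavity for $u\ge0$ give
$$\int_G(1+su)^\theta d\mu\le1-b+\theta\varphi s-\tfrac12\theta(1-\theta)vs^2\le1-b+\frac{\theta\varphi^2}{2(1-\theta)v}.$$
For $\theta=0.999$, the last term is below $1.9\cdot10^{-5}$, so the step is regular. By Theorem 5.1, the program exits with $x\ge1$ with probability at most $x_0^{0.999}$.

On the other hand, $f=1+u/4$ has $\int_Gf\,d\mu>1$. So $\int_Gf^\theta d\mu>1$ for $\theta$ close enough to $1$. By Proposition 4.6, the same probability is not $O(x_0)$. △

### 6.2 Runtime Bounds and Positive Recurrence

Let $T$ be the first time at which a run reaches a given set of terminal states.

**Corollary 6.4.** *Suppose that at every non-terminal state $s$, for every $a$,*
$$\eta(s)\ge0,\qquad\mathbb X_a\eta(s)\le\eta(s)-1,\qquad P(s,a)(\eta<0)\le q.$$
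*Let $s_I$ be non-terminal and put $r=\eta(s_I)$. Then $\mathbb P(T>N)\le(r/N)^\theta$ for all $N\ge1$.*

*Suppose further that $\eta$ changes by at most $K$ between non-terminal states. Suppose also that, from each non-terminal state, the probability of a negative value or a larger change is at most $q$. Then, for $N>r$,*
$$\mathbb P(T>N)\le\exp\Bigl(-\frac{\theta(N-r)^2}{2NK^2}\Bigr).$$

*Proof.* Apply Theorem 5.2(a), with $\kappa=\zeta\wedge T$, to the Runtime and Azuma rules. In both cases $T>N$ a.s. implies $\kappa\ge N$. $\square$

A non-negative SSM with constant decrease witnesses positive recurrence [20]. When $S_{\mathsf{Inf}}$ is the terminal set and $S_{\mathsf{Fin}}$ is its complement, this means $\mathbb E[T]<\infty$. Lazy SSMs do not have this property. Our example appends a countdown to a variant of [26, Figure 4].

**Proposition 6.5.** *There is an affine program with an affine lazy SSM for termination, with $c\equiv1$, whose expected termination time is infinite.*

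*Proof.* Start at $\ell_0$ with $x=1$, and use the invariant $x\ge0$.

| Location | Transition | $\eta$ |
|---|---|---|
| $\ell_0$ | Go to $\ell_1$, $\ell_2$ or $\ell_3$, each with probability $1/3$ | $x+1$ |
| $\ell_1$ | Set $x\leftarrow3x$ and go to $\ell_0$ | $3x+2$ |
| $\ell_2$ | If $x\ge1$, set $x\leftarrow x-1$ and stay; otherwise go to $\ell_3$ | $x+1$ |
| $\ell_3$ | Terminal | $-x-3$ |

At each non-terminal state, $\eta\ge0$ and $\mathbb X\eta\le\eta-1$. For every $n\ge0$, the countdown starts from $3^n$ with probability $3^{-n-1}$. Hence $\mathbb E[T]=\infty$. $\square$

## 7 Classification of Sign-and-Drift Rules

The non-negativity conditions of [25, 26] are combinations of a few basic claims. We now describe all finite combinations of these claims (Definition 7.1) and determine which are sound (Theorem 7.3 and Corollary 7.4).

### 7.1 Schemas and Their Limit Sets

**Definition 7.1 (schema).** A *schema* for $k$ functions is a finite directed graph $(\mathcal N,\mathcal E)$, whose vertices are called *modes*. For each $i\le k$ it carries the following annotations.

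- Each mode has a *sign*: $+$ claims $\eta_i(s)\ge0$, and $-$ claims $\eta_i(s)<0$.
- A mode may have a *drift claim* $\mathbb X_a\eta_i(s)\le\eta_i(s)-\delta$, with $\delta\in\{0,1\}$.
- An edge may have a *step claim* $\eta_i(s')\le\eta_i(s)-\delta$, with $\delta\in\{0,1\}$.

A claim with $\delta=1$ is *strict*.

An *instance* consists of a program MDP with $2d$ moments for some $d$, functions $\eta_1,\ldots,\eta_k$ of degree $d$, an invariant, a set of terminal states, and a map $\lambda$ from non-terminal states to modes. For every non-terminal state $s$ in the invariant and every action $a$, we require two things.

- The sign and drift claims of $\lambda(s)$ hold.
- Almost every non-terminal successor $s'$ has $(\lambda(s),\lambda(s'))\in\mathcal E$ and satisfies the step claims of that edge.

A schema is *sound* for a Streett pair $(\mathcal N_{\mathsf{Fin}},\mathcal N_{\mathsf{Inf}})$ of modes if, in every instance and under every scheduler, almost every run terminates or satisfies the pair.

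For example, lazy lexicographic SSMs of a fixed dimension with $c\equiv1$ form a schema. A mode records the Streett class, the ranking level and the vector of signs. Stability at negativity is the absence of certain edges. The worst-case unaffecting condition of [25] gives step claims.

**Definition 7.2 (admissible set).** Let $H\subseteq\mathcal E$ be non-empty and strongly connected. It is *admissible* if the following hold for each $i$, where signs and claims refer to $\eta_i$.

- **(A1)** No edge of $H$ from a $-$ mode to a $+$ mode has a step claim.
- **(A2)** Every $-$ mode of $H$ with a drift claim has an edge in $H$ to a $-$ mode.
- **(A3)** If all modes of $H$ are $+$ and $H$ contains a strict claim, then some edge of $H$ has no step claim and starts at a mode with no drift claim.

The *limit set* of a non-terminating run is the set of edges that it uses infinitely often.

**Theorem 7.3.** *Let $H\subseteq\mathcal E$ be non-empty and strongly connected.*

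*(a) If $H$ is not admissible, then in every instance and under every scheduler, the non-terminating runs with limit set $H$ have probability zero.*

*(b) If $H$ is admissible, these runs have positive probability in some instance. The instance can be a Markov chain with affine updates and affine $\eta_i$, whose only randomness is uniform branching.*

### 7.2 Proof of Theorem 7.3

**Part (a).** Define a tail rule whose labels are the modes, together with one label for terminal states. Its premise says that the step follows an edge of $H$, that the signs at both ends are correct, and that the drift and step claims hold. A sequence is bad if it uses every edge of $H$ infinitely often.

In an instance, almost every run with limit set $H$ eventually obeys this rule and is bad. By Theorem 5.2(c), it suffices to show that the rule is valid with bound $0$.

Take an observed process and a stopping time $\tau\le\zeta$. Let $X_t$ denote a component for which admissibility fails.

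If (A1) fails, the offending edge cannot be taken before $\tau$.

If (A2) fails at a mode $v$, consider the event $\{t<\tau,\ \lambda_t=v\}\in\mathcal F_t$. On it we have $X_{t+1}\ge0$ a.s., but $\mathbb E[X_{t+1}\mid\mathcal F_t]\le X_t<0$. So this event is null for every $t$.

If (A3) fails, every mode of $H$ is $+$. Moreover, every mode has a drift claim or has step claims on all its outgoing edges in $H$. Thus $X_{t\wedge\tau}\mathbf 1_{\tau>0}$ is a non-negative supermartingale. It converges, so strict step claims are used finitely often before $\tau$. Its conditional decreases are summable, so the same holds for strict drift claims. But $H$ contains a strict claim.

In each case $\mathsf{Fail}(\tau)$ is null.

**Part (b): the program.** Call an edge $(v,v')\in H$ *free for $i$* if all of the following hold:

- $v'$ is $+$;
- the edge has no step claim;
- $v$ has no drift claim, or $v$ has an edge in $H$ to a $-$ mode.

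By (A1) and (A2), every edge of $H$ from $-$ to $+$ is free.

The program has variables $x_1,\ldots,x_k,y$. It performs the uniform random walk on $H$. With $K=3|\mathcal N|$, an edge $e=(v,v')$ applies the affine update $U_e$ given by $y'=Ky$ and
$$x_i'=\begin{cases}-Ky&\text{if }v'\text{ is }-,\\ y&\text{if }e\text{ is free for }i,\\ x_i-\delta_{i,e}&\text{otherwise.}\end{cases}$$
Here $\delta_{i,e}=1$ if $v$ or $e$ has a strict claim for $i$, and $\delta_{i,e}=0$ otherwise. In the third case, both $v$ and $v'$ are $+$.

Initially $y=y_0$ for a large integer $y_0$, and $x_i=\pm y_0$ according to the signs of the starting mode. The program terminates as soon as some $x_i$ has the wrong sign for the current mode. The inequalities $y\ge1$ and $|x_i|\le y$ are invariant. The certificate $\eta_i$ is the current value of $x_i$.

To obtain a program MDP, use the edges of $H$ as locations and delay each update by one step. The state $(e,\boldsymbol x,y)$ has the target of $e$ as its mode, and $\boldsymbol\eta$ is the $\boldsymbol x$-part of $U_e(\boldsymbol x,y)$. Its transition applies $U_e$ and draws the next edge. Terminal states have self-loops.

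**Part (b): the claims hold.** The sign claims hold by the definition of termination.

A step claim on an edge into a $-$ mode holds because $-Ky\le x_i-1$. An edge into a $+$ mode that has a step claim is not free, so the third case applies and the claim holds.

Now let $v$ have a drift claim. Suppose first that it has a $-$ successor in $H$. That successor has probability at least $1/|\mathcal N|$, and all next values are at most $y$. Hence
$$\mathbb E[x_i']\le y-\frac{(K+1)y}{|\mathcal N|}\le-2y\le x_i-1.$$
If $v$ has no $-$ successor, the third case applies to all its outgoing edges, and the claim holds again.

**Part (b): survival.** Only a decrement in the third case can give $x_i$ the wrong sign. If such a decrement exists, then $H$ has a $+$ mode and a strict claim for $i$. In that case $H$ has a free edge for $i$. This follows from (A3) if all modes are $+$. Otherwise, strong connectivity supplies an edge from $-$ to $+$.

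Regard the walk as continuing forever, regardless of termination. It is a finite irreducible Markov chain. So there are $C>0$ and $\gamma\in(0,1)$ such that, for each such $i$, any given block of $n$ steps contains no free edge with probability at most $C\gamma^n$.

A free edge at step $t$ sets $x_i=y_0K^t\ge y_0+t$. At a $+$ mode, $x_i$ is obtained from its latest such value, or from the initial value $y_0$, by subtracting at most $1$ per step. The termination probability is therefore at most
$$kC\Bigl(\gamma^{y_0}+\sum_{t\ge0}\gamma^{y_0+t}\Bigr),$$
which is below $1$ for large $y_0$. The walk a.s. uses every edge of $H$ infinitely often, so almost every surviving run has limit set $H$. $\square$

### 7.3 A Complete Calculus

**Corollary 7.4.** *Soundness of a schema for a Streett pair is decidable in time polynomial in the size of the schema. A schema is sound if and only if it is sound for the affine instances of Theorem 7.3(b).*

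*Proof.* By Theorem 7.3, the schema is unsound exactly when some admissible set meets $\mathcal N_{\mathsf{Fin}}$ and avoids $\mathcal N_{\mathsf{Inf}}$. This gives the second claim.

For the first, delete the modes in $\mathcal N_{\mathsf{Inf}}$. Then repeatedly take the edge set $H$ of a non-trivial strongly connected component, and apply one of the following steps.

1. Delete an edge of $H$ that violates (A1).
2. Delete a mode that violates (A2) in $H$.
3. If $H$ violates (A3) for $i$, delete its modes and edges with strict claims for $i$.

A strongly connected subset of $H$ that contains a deleted element violates the same condition. So every admissible set avoiding $\mathcal N_{\mathsf{Inf}}$ survives. After at most $|\mathcal N|+|\mathcal E|$ rounds, every remaining non-trivial component is admissible. The schema is sound exactly when none of them meets $\mathcal N_{\mathsf{Fin}}$. $\square$

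Modes specify all signs. A rule that leaves some signs open may therefore need $2^k$ times as many modes as it has cases.

The third deletion step is the usual supermartingale argument, and the first is deterministic. The second allows certificates that turn negative and then recover, which stability at negativity forbids. One consequence is that non-negativity is needed only at loop heads.

**Corollary 7.5.** *Let $\mathcal M$ be a program MDP with $2d$ moments, and let $L_0\subseteq L$ meet every cycle of its control-flow graph. Suppose $\eta$ has degree $d$ and satisfies the following on an invariant, for every action $a$:*

- *$\mathbb X_a\eta\le\eta-1$ on $S_{\mathsf{Fin}}$, and $\mathbb X_a\eta\le\eta$ on $S_{\mathsf{Any}}$;*
- *$\eta\ge0$ at the states outside $S_{\mathsf{Inf}}$ whose location is in $L_0$.*

*Then the Streett pair holds almost surely.*

*Proof.* Take as modes the triples of location, sign and Streett class that occur in the invariant, with edges induced by the control-flow graph. Let $H$ be admissible and avoid the $\mathsf{Inf}$ modes. All its modes have drift claims.

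If $H$ had a $-$ mode, (A2) would give a cycle of $-$ modes. This cycle would meet $L_0$, which is impossible. So all modes of $H$ are $+$, and by (A3) none is a $\mathsf{Fin}$ mode. Theorem 7.3(a) completes the proof. $\square$

This rule only removes constraints from the strongly non-negative one. Its constraints remain linear in the template coefficients, so the usual synthesis procedures apply.

## 8 Related Work

The closest works are [25] and [26]. They originated the idea that template restrictions can make an unsound rule sound. Program MDPs and the fractional-power inequality behind Definition 4.4 come from [25]. We show that a version of this inequality governs every valid rule, that it is necessary for transfer, and that it holds with exponents arbitrarily close to $1$ when violations are rare.

Earlier relaxations of non-negativity add other hypotheses, such as bounded differences [18] or an expected non-negativity condition [9]. The quantitative $\omega$-regular certificates of [3, 17] and the complete rules of [1] do not address weak non-negativity.

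Local forms of particular martingale theorems are classical. Gundy [16] and Davis [12] treat martingales whose increments have uniformly comparable conditional $L^1$ and $L^2$ norms. Such a martingale converges a.s. on the event that it is bounded on one side. Together with equivalence of norms, this gives another proof of Corollary 6.1. We are not aware of an earlier principle that localizes arbitrary rules together with their probability bounds.

Several tools are borrowed. Reweighting to obtain prescribed conditional means is the mechanism behind equivalent martingale measures [11]. The duality in Lemma 5.3 is a one-period form of power-utility duality [19]. In our setting the means come from the full law, while the new measure must live on $G$, and the discarded mass is what removes the dependence on the time horizon. Comparing event probabilities by Hölder's inequality is standard for Rényi divergences [22].

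The deletion procedure in Corollary 7.4 follows the Emerson–Lei algorithm for Streett conditions [13]. The aim of an exact criterion for a finite abstraction of certificates is in the spirit of size-change termination [21].

## 9 Conclusion

For polynomial certificates over program MDPs with enough moments, weak non-negativity extends to every rule that is valid in the sense of Definition 4.2. Almost-sure tail conclusions survive unchanged. When violations are rare, probability bounds lose only an exponent, which is governed by a one-step inequality. For finite combinations of sign, drift and step claims, three graph conditions decide soundness.

The results have limits. Theorem 5.2 does not cover premises on pre-expectations of non-polynomial functions, such as lower bounds on the probability of progress. The classification does not cover comparisons between different functions or conditions at terminal states. We have not evaluated the new rules experimentally.
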